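# Random Σ_k-assignment problems

Claude

*Autonomous unpublished manuscript*

The Σ_k-assignment problem is studied for independent nonnegative costs with a common continuous law of density 1 at zero, when k/n → α ∈ (0,1]. The limit of the optimal value is found explicitly. With probability tending to one, the optimal assignment is unique up to o(n) rows if α ≥ 2 − (4/3) log 4, and there are exponentially many optimal assignments if α is smaller.

## 1. Introduction

The Σ_k-assignment problem asks for an assignment in which the sum of the k largest costs is least. Dinic [5] reduced it to linear assignment problems, and Grygiel [7] extended the reduction to ordered semirings. The reduction raises every cost below a threshold to that threshold. A correct threshold is the k-th largest cost of an optimal assignment. Since this is unknown, the algorithm of [7] tries all n² entries.

We ask what happens for a random matrix. Where is the threshold, and what is the optimal value? To what extent does an objective which sees only k entries determine the other n − k?

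The extreme cases are known. For k = 1 and uniform costs the mean optimum has order (log n)/n [13]. For k = n, Aldous [1], [2] proved the limit π²/6 predicted by Mézard and Parisi. He also showed that nearly optimal assignments nearly coincide. Later work gives exact expectations [10], [12], a central limit theorem [11] and the free energy [14]. All of it concerns a linear objective: the "k-assignments" of [10], [12] fill only k rows. The uniqueness theory of [6] assumes weights without atoms, whereas the threshold creates an atom. We know of no earlier result on the random Σ_k-problem with k/n → α ∈ (0,1).

We treat every α ∈ (0,1], for costs satisfying assumption (A) below. Put

$$\alpha_c=2-\tfrac43\log 4=0.1516\ldots$$

For α ≥ α_c the optimal value tends in probability to

$$\frac{\pi^2}{6}-\tau-\operatorname{Li}_2(-\tau),\qquad\text{where}\quad \alpha=2-\Big(1+\frac1\tau\Big)\log(1+\tau),$$

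and Li₂ is the dilogarithm. The threshold is asymptotic to τ/n, and any two optimal assignments agree in n − o(n) rows. For α < α_c a different formula holds, and the number of exactly optimal assignments is exponential in n.

The framework is Aldous's method [1], [2]. The solution of the distributional equation through a first integral is modelled on Wästlund [15]. The set on which uniqueness fails is an analogue of the core of Karp and Sipser [9]. To study it we adapt the zero-temperature limit of Bordenave, Lelarge and Salez [4].

Section 2 contains the definitions. In section 3 the thresholded problem is solved on an infinite tree. Section 4 gives the optimal value (Theorem 1). Section 5 describes the optimal permutations (Theorem 2) and is followed by a numerical example.

## 2. Assignment problems

Let A = [a_ij] be an n × n matrix. For a permutation π, let F_A(π) be the sum of the k largest numbers among the $a_{i\pi(i)}$. We assume throughout:

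**(A)** The a_ij are independent, with a fixed continuous distribution on [0,∞) such that P(a_ij ≤ x) = x + o(x) as x → 0.

The uniform law on [0,1] and the exponential law of mean 1 satisfy (A). We write *whp* for "with probability tending to 1".

Regard A as a complete bipartite graph with edge *lengths* ℓ_ij = n a_ij. For t ≥ 0 put

$$G_t(\pi)=\frac1n\sum_i(\ell_{i\pi(i)}-t)^+ .$$

Up to an additive constant, this is the linear objective of the matrix [max(a_ij, t/n)] used in [7]. The threshold reduction takes the form

$$F_A(\pi)=\min_{t\ge0}\Big(\frac kn\,t+G_t(\pi)\Big).\tag{1}$$

To see this, apply ℓ ≤ t + (ℓ − t)⁺ to the k largest lengths of π. Equality holds when t is the k-th largest length.

DEFINITION 1. For 0 ≤ t ≤ 3 let β = γ = √(1+t) − 1. For t > 3 let s > 0 solve

$$t=2s\coth s+\frac{s^2}{\sinh^2 s},\qquad\text{and put}\quad \beta=s\coth s-s,\quad \gamma=s\coth s+s .$$

In both cases put λ = γ − β and

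$$\rho(t)=\frac2t\big[t-\lambda-(1+t)\log(1+\beta)\big],\qquad \kappa(t)=\frac{\lambda(1-\beta)}{t},$$

with ρ(0) = 1 and κ(0) = 0. For 0 < α ≤ 1 let

$$V(\alpha)=\int_0^\infty\min(\alpha,\rho(t))\,dt .$$

The expression defining s increases from 3 to ∞, since its derivative is 2 coth s (1 − s²/sinh² s). So s is unique. We always have

$$(1+\beta)(1+\gamma)=1+t,\qquad \gamma=\beta e^{\lambda},\qquad \beta\gamma\le 1.\tag{2}$$

For t > 3,

$$\beta=\frac{\lambda}{e^\lambda-1},\qquad\gamma=\frac{\lambda}{1-e^{-\lambda}},\qquad \beta\gamma<1,$$

and β decreases with t. For t ≤ 3 we have ρ(t) = 2 − (1 + 1/t) log(1+t), so ρ(3) = α_c. Finally, κ(t) > 0 exactly when t > 3.

## 3. The problem on the infinite tree

Let T be the Poisson weighted infinite tree with root o. The lengths of the edges from each vertex to its children form independent Poisson processes of rate 1 on (0,∞).

Graphs with lengths and further marks *converge locally* if, for every M and r, the r-neighbourhood of a uniform vertex in the graph of edges of length at most M converges in law. A random marking of T is *invariant* if it satisfies the mass transport identity

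$$E\sum_{j\sim o}f(o,j)=E\sum_{j\sim o}f(j,o)$$

for every nonnegative measurable function f of the marked tree and a directed edge. We use the following standard facts (see [1], [2], [3], [6]).

**(F1)** Under (A), the matrix converges locally to T in probability. If a deterministic sequence converges to T and has marks in a compact set, then a subsequence converges with its marks to an invariant marking. Weak limits of invariant markings are invariant. A property holding almost surely at o holds almost surely at every vertex.

**(F2)** Two invariant markings, taken conditionally independent given T, are jointly invariant. The conditional expectation of a bounded invariant edge marking given T is a function of (T,e) which does not depend on the root.

**(F3)** Any sequence converging to T can be marked so as to converge to T marked by a given bounded measurable function of (T,e). One approximates the function by continuous functions of bounded neighbourhoods and diagonalizes.

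**(F4)** Suppose that a law is preserved by a recursion which computes the value of a vertex from the lengths and values of its children. Then there is an invariant marking of directed edges in which the mark of i→j is computed by the recursion from the other marks directed into i. The marks directed towards o have the given law. With these marks, the subtrees of the children of o are independent copies of the whole tree, independent of the lengths at o.

Fix t ≥ 0 and give each edge the *cost* c_e = (ℓ_e − t)⁺. A *fractional assignment* is an invariant marking ξ_e ≥ 0 whose sum at every vertex is 1. Its cost is $E\sum_{e\ni o}c_e\xi_e$. Let φ(t) be the infimum of these costs.

The relevant recursion is

$$Z=\min_j\,(c_j-Z_j).\tag{3}$$

The costs c_j at a vertex consist of a Poisson(t) number of zeros and a Poisson process of rate 1. Hence a law is preserved by (3) if

$$-\log P(Z>x)=t\,P(Z\ge -x)+E(Z+x)^+\qquad(x\in\mathbb R).\tag{4}$$

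Put u₀ = β/t and v₀ = γ/t, with u₀ = v₀ = 1/2 for t = 0.

**Proposition 1.** *Equation (4) has a solution with exponentially decreasing tails and support ℝ. It has a density away from 0, and P(Z > 0) = u₀, P(Z ≥ 0) = v₀.*

*Proof.* For 0 < u ≤ u₀ define v by

$$u+v+tuv=1 .$$

By (2), v = v₀ when u = u₀. Put X = −log u − tv and Y = −log v − tu. Differentiation with respect to u gives

$$Y'=\frac{1-t^2uv}{1-u},\qquad X'=-\frac vu\,Y'.\tag{5}$$

With w = 1 + tu we have t²uv = 2 + t − w − (1+t)/w. This increases for w ≤ √(1+t), and equals βγ ≤ 1 at w = 1 + β ≤ √(1+t). Thus Y′ is positive and bounded on (0,u₀), and Y′(0) = 1. Consequently

$$x(u)=\int_u^{u_0}\frac{Y'(r)}{r}\,dr$$

is a decreasing bijection from (0,u₀] onto [0,∞). Regard u and v as functions of x. Both u and 1 − v = u(1+tv) decrease exponentially.

Define Z by P(Z > x) = u(x) and P(Z ≥ −x) = v(x) for x ≥ 0. By (5), dY/dx = −u and dX/dx = v. Moreover Y → 0 as x → ∞, and (2) gives X = Y at x = 0. Therefore

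$$Y=\int_x^\infty u=E(Z-x)^+,\qquad X=\int_0^\infty u+\int_0^x v=E(Z+x)^+ .$$

These are the equations (4) at −x < 0 and at x ≥ 0. ∎

Let $Z_{j\to i}$ be the marking given by (F4). For an edge e = ij define

$$m_i(e)=c_e-Z_{j\to i},\qquad g_e=c_e-Z_{j\to i}-Z_{i\to j}=m_i(e)-\min_{e'\ni i,\ e'\ne e}m_i(e').$$

The values m_o(e) form a Poisson process with mean measure Λ, where Λ((−∞,x]) = −log P(Z > x). Its only possible atom is at 0 and has mass t(v₀ − u₀) = λ. This atom comes from the directed edges j→i with c_e = 0 and $Z_{j\to i}=0$. We call them *null*.

Let m′_i ≤ m″_i be the two smallest values at i. There are two cases.

- If m′_i < m″_i, one edge at i has g < 0 and all the others have g > 0.
- If m′_i = m″_i, both are 0. The null edges into i, of which there are at least two, have g = 0. All the others have g > 0.

The edges with g = 0 and their ends form the *core* C. Its edges cost nothing, and

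$$P(o\in C)=v_0\big(1-(1+\lambda)e^{-\lambda}\big)=\kappa(t).\tag{6}$$

In particular C is empty for t ≤ 3. For t > 3, let D be a Poisson(λ) variable conditioned to be positive. Given that a vertex sends 0 to its parent, its number of null children has the law of D.

**Proposition 2.** *There is a fractional assignment ξ\* which equals 1 where g < 0, equals 0 where g > 0, and lies strictly between 0 and 1 on C.*

*Proof.* Only the values on C have to be constructed, so let t > 3. For η > 0, Schauder's theorem gives a law on [0,1/η] preserved by

$$R=\frac1{\eta+R_1+\dots+R_D}.$$

Apply (F4) to the pair (Z,R), where R is defined when Z = 0 and the sum runs over the null children. For a core edge e = ij put

$$\xi_e=\frac{R_{j\to i}R_{i\to j}}{1+R_{j\to i}R_{i\to j}}=\frac{R_{j\to i}}{\eta+\sum_{h:\,hi\in C}R_{h\to i}}.\tag{7}$$

Take a joint subsequential limit in law as η → 0, allowing R ∈ [0,∞]. The recursion survives with η = 0. The marks R entering o remain independent, and the sum of ξ at each vertex is at most 1. By (7), it suffices to show that p = P(R = ∞) and q = P(R = 0) vanish.

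The generating function of D is $\psi(x)=(e^{\lambda x}-1)/(e^\lambda-1)$. The recursion gives p = ψ(q) and 1 − q = ψ(1 − p), that is,

$$e^{\lambda q}-1=p(e^\lambda-1),\qquad 1-e^{-\lambda p}=q(1-e^{-\lambda}).\tag{8}$$

If q = 0, then p = 0. If q = 1, then p = 1, which is impossible. So suppose 0 < q < 1. Strict convexity of ψ gives 0 < p < q.

Let J_∞ consist of the core vertices receiving at least two infinite marks R, and J₀ of those receiving only zero marks. By (7), a vertex i ∈ J_∞ has ξ-mass 1, all of it on edges with $R_{j\to i}=\infty$. On such an edge $R_{i\to j}=0$, and all other marks entering j vanish too. So j ∈ J₀. Mass transport now yields P(o ∈ J_∞) ≤ P(o ∈ J₀).

A Poisson(x) variable is at least 2 with probability $x(1-e^{-x})h(x)$, where $h(x)=1/x-1/(e^x-1)$ is strictly decreasing. Poisson thinning and (8) give

$$P(o\in J_\infty)=v_0\,\lambda p(1-e^{-\lambda p})h(\lambda p)=v_0\lambda pq(1-e^{-\lambda})\,h(\lambda p),$$

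$$P(o\in J_0)=v_0\,e^{-\lambda(1-q)}\lambda q(1-e^{-\lambda q})h(\lambda q)=v_0\lambda pq(1-e^{-\lambda})\,h(\lambda q).$$

Since p < q, the first number is the larger. This is a contradiction. ∎

By (F2), any fractional assignment can be taken jointly invariant with Z.

**Proposition 3.** *The cost of ξ\* is φ(t). Every fractional assignment of cost φ(t) equals 1 where g < 0 and 0 where g > 0.*

*Proof.* Put y_i = (m′_i + m″_i)/2. This is integrable by Proposition 1. For e = ij we have

$$2c_e=\big(m_i(e)+Z_{i\to j}\big)+\big(m_j(e)+Z_{j\to i}\big).$$

Here $Z_{i\to j}$ equals m″_i if e attains m′_i, and equals m′_i otherwise. Hence

$$c_e-y_i-y_j=\tfrac12\big(m_i(e)-m_i''\big)^++\tfrac12\big(m_j(e)-m_j''\big)^+\ge0 .$$

Call e *tight* if this vanishes. By mass transport, every fractional assignment costs at least 2E y_o, with equality exactly when it uses only tight edges. Edges with g ≤ 0 are tight, so ξ\* is optimal.

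Suppose that an optimal ξ is positive on an edge e with g_e = d > 0. On a tight edge, |g| equals m″ − m′ at both ends. So an end of e meets an edge with g = −d, on which ξ < 1. The other end of that edge must meet a further edge with ξ > 0. This edge is tight and has g = d. Continuing, we get an infinite path on which g alternates between d and −d.

Eventually the path moves away from o. Write a tail as j₀, j₁, …, where $j_{r+1}$ is a child of $j_r$ and g = −d on j₀j₁. Let z_r be the mark Z sent by j_r to its parent. Then:

(∗) For every r, the child $j_{r+1}$ attains the minimum z_r in (3). For even r, every other child gives a value at least z_r + d.

We show that almost surely no such path exists. It is enough to fix j₀ and a rational d > 0.

*Case 1: some z_r is 0.* Then t > 3, and all later edges of the path are null. Each later vertex of even index has exactly one null child. The expected number of such continuations of length 2r from a given vertex is

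$$\big(P(D=1)\,ED\big)^r=(\beta\gamma)^r\longrightarrow0 .$$

*Case 2: no z_r is 0.* The minimizing child is then unique at every step. Following minimizing children makes (z_r) a Markov chain, which we stop if it reaches 0. Given the chain, the values of the other children of the vertices j_r are independent Poisson processes, with Λ restricted to (z_r,∞).

The children of positive cost contribute the density P(Z > −x) to Λ. So the conditional probability of the gap required at j_r is at most exp(−d P(Z > −z_r)). Thus, almost surely on the event (∗), the series $\sum_r P(Z>-z_{2r})$ converges. It follows that $z_{2r}\to-\infty$ and $z_{2r+1}\ge -z_{2r}\to+\infty$.

For x > 0 the density of Λ is 1/Y′(u(x)), which tends to 1 as x → ∞. The children with Z ≥ 0 contribute v₀ to this density. Therefore

$$P(z_{r+1}\ge0\mid z_r=x)\to v_0>0\qquad(x\to\infty).$$

By the conditional Borel–Cantelli lemma, $z_{2r+1}\to\infty$ almost surely forces $z_{2r+2}\ge0$ infinitely often. This contradicts $z_{2r}\to-\infty$.

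So ξ vanishes where g > 0, and consequently equals 1 where g < 0. ∎

The conditional expectation E[ξ\* | T] is also optimal. It lies strictly between 0 and 1 wherever ξ\* does. By Proposition 3 it has all the properties in Proposition 2. From now on ξ\* denotes this conditional expectation. In particular, ξ\* and C are functions of T alone.

**Proposition 4.** *The function ρ is a decreasing bijection of [0,∞) onto (0,1], and φ(t) = ∫_t^∞ ρ. If ρ(τ) = α, then αt + φ(t) has its only minimum at t = τ, with value V(α). Moreover*

$$V(\alpha)=\begin{cases}\dfrac{\pi^2}{6}-\tau-\operatorname{Li}_2(-\tau),&\alpha\ge\alpha_c,\\[2mm] \log^2\dfrac\beta\tau+2\operatorname{Li}_2\Big(\dfrac\beta\tau\Big)-2\operatorname{Li}_2(-\beta)-2\beta-\gamma^2,&\alpha<\alpha_c,\end{cases}\tag{9}$$

*where β and γ are evaluated at τ.*

*Proof.* Let Z′ be an independent copy of Z. An edge of cost c > 0 at o has g < 0 with probability P(Z + Z′ > c). The expected ξ\*-mass at o on lengths above t is therefore

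$$E(Z+Z')^+=2\int_0^\infty uv\,dx=2\int_0^{u_0}vY'\,du=\frac2t\int_1^{1+\beta}\Big(1-\frac{(1+t)(w-1)}{w^2}\Big)dw=\rho(t).\tag{10}$$

The last step uses (2). For t = 0 the mass is 1 = ρ(0).

The function ρ is continuous. On (0,3) we have ρ′ = (log(1+t) − t)/t² < 0. For t > 3 the last integrand in (10) is positive and decreases with t, and β decreases too. So ρ is strictly decreasing.

Now evaluate the assignment ξ\* belonging to t at another threshold t′. The expected number of edges at o with length in an interval is the length of that interval. Hence

$$\varphi(t')\le\varphi(t)-(t'-t)\rho(t)+\tfrac12(t'-t)^2 .$$

Interchanging t and t′ shows that φ′ = −ρ. Evaluating the assignment belonging to 0 at large thresholds shows that φ(t) → 0. This proves everything except (9).

Put Y₀ = EZ⁺ = −log u₀ − γ. Then

$$\varphi(t)=\tfrac12E\big((Z+Z')^+\big)^2=\iint_{x+x'>0}P(Z>x)P(Z>x')\,dx\,dx'=2\int_0^{u_0}XY'\,du-Y_0^2 .$$

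Add t times (10) and integrate by parts, using Y = log(1+tu) − log(1−u) − tu. We get

$$t\rho+\varphi=-2\int_0^{u_0}Y'\log u\,du-Y_0^2=\log^2u_0-\gamma^2+2\operatorname{Li}_2(u_0)-2\operatorname{Li}_2(-\beta)-2\beta .$$

This gives the second line of (9). At t = 0 the expression equals log²2 + 2Li₂(1/2) = π²/6. On (0,3) its derivative is tρ′ = log(1+t)/t − 1, which gives the first line. ∎

## 4. The optimal value

We return to finite matrices. The rounding and completion below follow the plan of [1].

**Proposition 5.** *For every t ≥ 0 and ε > 0, whp min_π G_t(π) ≤ φ(t) + ε.*

*Proof.* First let the entries be exponential. Fix small η, δ > 0 and write

$$\ell=\min\big(\ell'/(1-\eta),\ \ell''/\eta\big),$$

where ℓ′ and ℓ″ are independent exponential matrices with entries of mean n. Let m = ⌈δn⌉.

Restrict ξ\* to lengths at most a large M, and approximate it by a continuous function of a bounded neighbourhood. Apply this function to ℓ′. Divide the value of each edge by the largest of 1 and the sums at its two ends. Whp this gives a fractional matching of mass at least n − m and of cost at most (φ(t) + δ)n, measured by (ℓ′ − t)⁺. By integrality of minimum cost flows there is a matching of n − m pairs, within the same support, of no greater cost.

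We complete it using ℓ″. Let K = ⌈δ^{−1/3}⌉. Each free row in turn reserves the K unreserved matched pairs whose columns are nearest to it. Each free column then does the same with respect to rows. For small δ at least n/2 pairs remain unreserved throughout, so each K-th smallest length has mean at most 2K.

For a free row i and a free column j, let w_ij be the least ℓ″-length between a row of a pair reserved by i and a column of a pair reserved by j. These entries have not been examined. So the w_ij are independent exponentials of mean n/K², and their optimal assignment has mean cost at most π²n/(6K²) by [10], [12].

This assignment provides m disjoint augmenting paths of five edges each. The expected total ℓ″-length of the new edges is at most

$$4Km+2n/K^2=O(\delta^{2/3})\,n .$$

For the old edges use (ℓ − t)⁺ ≤ ((ℓ′ − t)⁺ + ηt)/(1 − η). For the new ones use ℓ ≤ ℓ″/η and Markov's inequality. Let first δ and then η tend to 0. It follows that, for every ε > 0, whp some permutation has G_t ≤ φ(t) + ε and uses only entries a_ij ≤ ε.

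A general law satisfying (A) is the image of the exponential law under a nondecreasing map Q with Q(x)/x → 1 at 0. The permutation just found uses only small entries, so the assertion carries over. ∎

DEFINITION 2. A deterministic sequence of matrices of growing size is *regular* if:

(i) it converges locally to T;

(ii) for every integer M it has (M + o(1))n edges of length at most M;

(iii) for all M, θ > 0 there is ε > 0 such that, for large n, every set of r ≤ εn vertices spans at most (1+θ)r edges of length at most M;

(iv) lim sup min_π G_t(π) ≤ φ(t) for every t;

(v) distinct sets of entries have distinct sums.

Each property follows from countably many conditions, each of which holds whp. For (iii), the expected number of offending sets of size r is at most $(C_{M,\theta}(r/n)^\theta)^r$. For (iv), rational t suffice because G_t is 1-Lipschitz in t.

If one of the probabilistic assertions below failed, a diagonal choice would give a regular sequence along which it fails. So it is enough to consider regular sequences, and we may pass to subsequences. By (i) and (ii), the degrees in the graph of edges of length at most M are uniformly integrable. Thus averages over these edges also converge.

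**Proposition 6.** *Consider a regular sequence with k/n → α = ρ(τ). Then min F_A → V(α). If F_A(π_n) → V(α), then the k-th largest length t_n of π_n tends to τ, and every local limit of π_n is an optimal fractional assignment for the threshold τ.*

*Proof.* If G_t(π_n) is bounded, the proportion of edges of π_n longer than M is O(1/M) as M → ∞. So any local limit covers every vertex. By Fatou's lemma its cost is at most the lower limit of G_t(π_n) along the subsequence. With (iv), this shows that min G_t → φ(t). By the Lipschitz property the convergence is uniform on bounded intervals.

Taking t = τ in (1) gives lim sup min F_A ≤ V(α). Now let lim sup F_A(π_n) ≤ V(α). Since

$$F_A(\pi_n)=\frac kn\,t_n+G_{t_n}(\pi_n),$$

the t_n are bounded, and each limit point t satisfies αt + φ(t) ≤ V(α). Proposition 4 gives t = τ. Hence F_A(π_n) → V(α) and G_τ(π_n) → φ(τ), and the first paragraph applies. ∎

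We have proved the first theorem.

**THEOREM 1.** *Assume (A), and let k/n → α ∈ (0,1]. Let τ be the solution of ρ(τ) = α. Then the optimal value of the Σ_k-assignment problem tends in probability to the number V(α) given by (9). If b₀ is the k-th largest entry of an optimal permutation, then nb₀ → τ in probability.*

REMARK. By (1), a minimizer of G_τ has F_A → V(α) in probability. So one linear assignment problem, with a threshold known in advance, gives an asymptotically optimal permutation.

REMARK. The function V is not analytic at α_c. For t > 3,

$$\rho(t)-2+\Big(1+\frac1t\Big)\log(1+t)=\frac2t\Big[(1+t)\operatorname{arsinh}\frac{s}{\sqrt{1+t}}-2s\Big]=\frac{s^5}{90}+O(s^7),$$

while t − 3 = s²/3 + O(s⁴). Thus ρ acquires a term of order (t−3)^{5/2} at 3. Since V′ is the inverse of ρ and ρ′(3) ≠ 0, the function V has three continuous derivatives at α_c but no fourth derivative.

## 5. The optimal permutations

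Consider a regular sequence with k/n → α = ρ(τ), and write κ = κ(τ).

Suppose that F_A(π_n) and F_A(π′_n) both tend to V(α). By Propositions 6 and 3, in any joint local limit both matchings contain every edge with g < 0. They can differ only on C. So (6) gives

$$\#\{i:\pi_n(i)\ne\pi'_n(i)\}\le(\kappa+o(1))\,n.\tag{11}$$

By (v), all optimal permutations have the same k largest entries. Their remaining edges lie among the O(n) edges of length at most τ + 1. If κ = 0, each optimal permutation is determined by the o(n) of these edges which it does not share with a fixed optimal permutation. Their number is then $e^{o(n)}$.

Now let α < α_c. Local convergence gives only almost perfect matchings in the core. To obtain exactly optimal permutations, we must correct them without using any longer edge.

Let π_n be optimal, with k-th largest length t_n. By (F3), transfer ξ\* and C to edge weights ξ_n and an edge set C_n. Pass to a subsequence on which these converge jointly with π_n. Remove from C_n the edges of length at least t_n. Let H_n be the subgraph of C_n induced by the vertices whose π_n-edge belongs to C_n.

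Then π_n restricts to a perfect matching of H_n. Replacing this part of π_n by any other perfect matching of H_n leaves the k largest entries unchanged. **Every perfect matching of H_n therefore gives an optimal permutation.**

In the limit, each core vertex is matched within C by Proposition 3, and the core edges have length less than τ. So H_n converges locally to C and has (κ + o(1))n rows. Restrict ξ_n to H_n and rescale it as in Proposition 5. It still converges to ξ\* on C. Its sums at the vertices of H_n are at most 1, and their total deficiency from 1 is o(n).

**Proposition 7.** *Partition the vertices of H_n so that the ξ_n-mass of edges between different parts is o(n). If ε_n → 0, then the parts of size at most ε_n n contain o(n) vertices altogether.*

*Proof.* Since ξ\* > 0 on C, the number of edges between parts is also o(n). Let W be the union of the small parts. Property (iii), applied to each of them, gives

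$$\sum_{i\in W}(\deg i-2)\le o(n),$$

with degrees taken in H_n. Only o(n) vertices of H_n have degree below 2. Hence only o(n) vertices of W have degree at least 3. Let S consist of these vertices and the ends of the edges between parts. Then |S| = o(n).

Fix r. At most K|S| vertices lie within distance r of S and have a 2r-neighbourhood of size at most K. Neighbourhood sizes are tight by local convergence, so only o(n) vertices lie within distance r of S. They include every vertex of W within distance r of a vertex of degree at least 3.

Almost surely every component of C has a vertex of degree at least 3, because D ≥ 1 and P(D ≥ 2) > 0. Letting r → ∞ gives |W| = o(n). ∎

**Proposition 8.** *There are weights ζ_e ≥ 0 on H_n, with sum exactly 1 at every vertex, such that Σ_e |ζ_e − ξ_n(e)| = o(n).*

*Proof.* Contract each π_n-edge of H_n to a node, and direct the other edges from rows to columns. On these arcs ξ_n is a flow with outflow at most 1 at each node. The sum of the absolute imbalances is at most δ_n n, for some positive δ_n → 0.

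Among the circulations 0 ≤ ζ ≤ ξ_n choose one of greatest total mass, and put ω = ξ_n − ζ. We show that ω has mass o(n).

Give gain 1 to each arc with ω > 0, and gain −1 to the reverse of each arc with ζ > 0. By maximality no cycle has positive gain. Longest paths then give an integer potential on the nodes, whose increment Δ_e along an arc satisfies

$$\Delta_e\ge1\ \text{ if }\omega_e>0,\qquad \Delta_e\le1\ \text{ if }\zeta_e>0 .$$

Call the values of the potential *levels*. The flow ω moves only upwards and has the same imbalances as ξ_n. So the ω-mass crossing any cut between consecutive levels is at most δ_n n. Also Σ ζ_eΔ_e = 0 and Σ ζ_e ≤ n, whence Σ ζ_e|Δ_e| ≤ 2n.

Let L = ⌈δ_n^{−1/3}⌉. Divide the levels into blocks of L consecutive integers. By averaging, the offset can be chosen so that the ζ-mass between blocks is at most 2n/L.

Call a block *large* if it has more than n/L nodes. There are at most L large blocks, and we make each of them a part. Merge the other blocks greedily into O(L) intervals of levels, each with at most 2n/L nodes. These are the remaining parts. The ξ_n-mass between parts is at most

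$$2n/L+O(L\delta_n n)=o(n).$$

By Proposition 7, only o(n) nodes lie outside the large blocks, so their ω-outflow is o(n). The large blocks comprise at most L² levels, and each level has ω-outflow at most δ_n n. Thus the total mass of ω is at most L²δ_n n + o(n) = o(n).

Finally, give each contracted edge the weight 1 minus the ζ-flow through its node. All vertex sums become 1. On the contracted edges the total change from ξ_n is at most the deficiency of ξ_n plus the mass of ω. ∎

We use Gurvits's inequality [8], which rests on Schrijver's permanent inequality. If a doubly stochastic matrix ζ is supported on a bipartite graph, then the graph has at least exp Σ_e f(ζ_e) perfect matchings, where

$$f(x)=-x\log x+(1-x)\log(1-x).$$

The function f is continuous on [0,1] and vanishes at 0 and 1, and H_n has O(n) edges. So Proposition 8 gives

$$\frac1n\sum_e f(\zeta_e)\longrightarrow\sigma:=E\sum_{e\ni o}f(\xi^*_e).$$

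To see that σ > 0, note first that f(x) + f(1−x) = 0. Next, for 0 < 2x < r < 1,

$$\frac{d}{dx}\big[f(x)+f(r-x)\big]=\log\frac{(r-x)(1-r+x)}{x(1-x)}>0 .$$

Hence f(x) + f(x′) > f(x + x′) whenever x, x′ > 0 and x + x′ < 1. Merging terms shows that the sum of f at o is nonnegative, and positive when o has degree at least 3 in C. The latter event has positive probability.

Thus H_n has at least $e^{(\sigma-o(1))n}$ perfect matchings. Moreover, all but o(n) rows of H_n meet at least two edges with ζ > 0. By Birkhoff's theorem each such edge lies in a perfect matching of H_n. Together with (11), this proves the second theorem.

**THEOREM 2.** *Assume (A), and let k/n → α ∈ (0,1]. Let ρ(τ) = α and κ = κ(τ). Let N_n be the number of permutations minimizing F_A.*

*(a) For every ε > 0 there is δ > 0 such that whp any two permutations with F_A ≤ min F_A + δ differ in at most (κ + ε)n rows.*

*(b) If α ≥ 2 − (4/3) log 4, then κ = 0 and (log N_n)/n → 0 in probability.*

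*(c) If α < 2 − (4/3) log 4, then κ > 0, and there is c = c(α) > 0 such that whp N_n ≥ exp(cn). For every ε > 0, whp at least (κ − ε)n rows receive more than one column as π ranges over the optimal permutations.*

REMARK. The exact exponential rate in (c) is not determined here, and the range k = o(n) is not treated.

REMARK. Both theorems apply to the ordered semirings with a ⊕ b = max(a,b) and a ⊗ b = χ⁻¹(χ(a) + χ(b)), where χ is an increasing homeomorphism of an interval onto [0,∞). If the χ(a_ij) satisfy (A), the optimal value tends in probability to χ⁻¹(V(α)), and α_c is unchanged. For the product a + b − ab of [7] with uniform entries, the limit is 1 − exp(−V(α)).

## Example

The table gives rounded values from Definition 1 and (9). The last two rows correspond to s = 1 and s = 2.

| α | threshold τ | value V(α) | κ |
|---|---|---|---|
| 1 | 0 | π²/6 = 1.6449 | 0 |
| 2 − 2 log 2 = 0.6137 | 1 | π²/4 − 1 = 1.4674 | 0 |
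| 0.3521 | 2 | 1.0817 | 0 |
| α_c = 0.1516 | 3 | 0.5843 | 0 |
| 0.0987 | 3.3501 | 0.4171 | 0.410 |
| 0.0273 | 4.4533 | 0.1473 | 0.831 |

For large n, minimizing the sum of the largest 16% of the costs determines almost the whole assignment. When the fraction is 9.87%, about 41% of the rows or more can be reassigned at no loss.
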